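# Supervised Matrix Factorization: A Sharp Regularization Threshold between Global Convergence and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank factorization and a logistic classifier through one non-convex objective. It is known that enough $L_2$-regularization makes this objective locally convex, and that block coordinate descent (BCD) approaches stationary points. We determine how much regularization is needed to solve the problem globally. Under a spectral gap condition on the data, and with no assumption on the binary labels, we find an explicit critical value $\lambda^\star$ of the penalty on the classifier. Above $\lambda^\star$, the global minimizer is unique up to rotation, and BCD started from a truncated SVD converges to it linearly, with polynomial iteration complexity. In the feature-based model, every other stationary point is then a strict saddle. At any fixed fraction of $\lambda^\star$ smaller than one, there are instances with exponentially many spurious local minima, and approximate minimization is NP-hard. Hence $\lambda^\star$, including its constant, is the computational threshold of both feature-based and filter-based SMF in this regime.

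## 1. Introduction

A classifier for high-dimensional data is often built on a small number of extracted features. *Matrix factorization* is a standard way to obtain them, but it does not see the labels and may discard the directions that predict them.

*Supervised matrix factorization* (SMF) addresses this by minimizing a weighted sum of reconstruction error and classification loss (Mairal et al., 2008; Ritchie et al., 2020). Each of the two tasks is easy alone: one is solved by an SVD and the other is convex. Their sum is much less well understood. Lee, Lyu & Yao (2024) computed its Hessian and derived an amount of $L_2$-regularization that guarantees local strong convexity. They also showed that a *block coordinate descent* (BCD) method approaches the stationary set at a sublinear rate.

This leaves open whether the point found by BCD is optimal, and whether any efficient algorithm can find an optimal point. We answer both questions for their regularized objective, without factor constraints, when the data have a spectral gap. The answer is governed by one number.

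### 1.1. Contributions

Let $n$ be the sample size, $r$ the rank, $\xi$ the weight of the reconstruction error, and $\sigma_j$ the singular values of the data. Let $\lambda_1,\lambda_2$ be the penalties on the two factors and $\lambda_3$ the penalty on the classifier. Define

$$
\lambda^\star:=\frac{n}{8\xi}\cdot\frac{\sigma_r}{\sigma_r^2-\sigma_{r+1}^2}\cdot
\begin{cases}\sqrt{\lambda_2/\lambda_1}\;\sigma_{r+1}^2&\text{for filter-based SMF},\\[2pt] \sqrt{\lambda_1/\lambda_2}&\text{for feature-based SMF}.\end{cases}\tag{1}
$$

- **Global Landscape Analysis**: If $\lambda_3>\lambda^\star$, the global minimizer is unique and nondegenerate up to rotation. No other stationary point has a value below that of the unsupervised solution. In the feature-based model, all other stationary points are strict saddles (Theorem 4.2). In the filter-based model, this last property needs a further condition (Proposition 4.3).
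- **Global Optimality of BCD**: If $\lambda_3>\lambda^\star$, the BCD algorithm of Lee et al. (2024), started from a truncated SVD, converges linearly to a global minimizer, with polynomial iteration complexity (Theorem 4.4).
- **Matching Hardness**: For every fixed rational $\vartheta\in(0,1)$, approximate minimization with $\lambda_3=\vartheta\lambda^\star$ is NP-hard in both models, and there can be $2^{r-1}-2$ inequivalent spurious local minima (Theorem 4.5).

### 1.2. Related works

The closest global result for SMF is due to Lee, Lyu & Yao (2023), who run projected gradient descent on a lifted low-rank problem. Their exact guarantee requires a condition number below 3 and a solution of rank at most $r$ to the lifted convex problem. McRae & Zhang (2026) give sharp landscape conditions for factored nuclear-norm regularization. These assume restricted strong convexity and, for global optimality, a low-rank convex solution. We make neither assumption: the logistic loss is not strongly convex, and our rank constraint may be active. Guo (2008) proposed a convex formulation of a related supervised PCA model.

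Without labels, the absence of spurious local minima is classical (Baldi & Hornik, 1989) and extends to $L_2$ penalties (Kunin et al., 2019). Factorization is known to become NP-hard with nonnegativity constraints (Vavasis, 2009) or entrywise weights (Gillis & Glineur, 2011). In our reduction, the hardness comes from the labels alone. A benign landscape need not imply tractability (Furman et al., 2026), so we prove a quantitative convergence rate separately.

The closest work in method is that of Hu (2026) on low-rank metric learning. It linearizes a convex supervision term and compares its curvature with an eigengap, along a direction that exchanges a retained mode for a discarded one. We use both devices. The additional ingredients here are an inequality for the logistic loss, which yields the exact constant, and a reduction that works arbitrarily close to that constant. We also use standard forms of the quadratic residual bound (Mathias, 1998), level-set rounding (Lovász, 1983), and the Polyak–Łojasiewicz argument (Karimi et al., 2016).

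## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order, and $t_+=\max(t,0)$. For an orthogonal projector $P$, put $P^\perp=I-P$. The second derivative of $f$ in the direction $\dot U$ is $\nabla^2f[\dot U]$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A local minimizer is *spurious* if it is not global.

### 2.2. Model formulation

The data are a feature matrix $X\in\mathbb R^{p\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, auxiliary covariates $X_{\rm aux}\in\mathbb R^{q\times n}$ with $q\ge0$, and labels $y\in\{0,1\}^n$. Fix $1\le r<\min(p,n)$. The parameter is $Z=(W,H,\beta,\Gamma)\in\mathbb R^{p\times r}\times\mathbb R^{r\times n}\times\mathbb R^r\times\mathbb R^q$. The vector of activations is

$$
a=\begin{cases}X^TW\beta+X_{\rm aux}^T\Gamma&\text{for the filter-based model (SMF-W)},\\ H^T\beta+X_{\rm aux}^T\Gamma&\text{for the feature-based model (SMF-H)}.\end{cases}
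$$

Let $\ell(y,t)=\log(1+e^t)-yt$. For $\xi,\lambda_1,\dots,\lambda_4>0$, we study objective (11) of Lee et al. (2024):

$$
F(Z)=\underbrace{\xi\|X-WH\|_F^2+\tfrac{\lambda_1}2\|W\|_F^2+\tfrac{\lambda_2}2\|H\|_F^2}_{\text{unsupervised part}}+\sum_{i=1}^n\ell(y_i,a_i)+\tfrac{\lambda_3}2\|\beta\|^2+\tfrac{\lambda_4}2\|\Gamma\|^2.\tag{2}
$$

It is constant on each *orbit* $\{(WQ,Q^TH,Q^T\beta,\Gamma):Q^TQ=I_r\}$. Let $F_{\rm MF}$ be the minimum of the unsupervised part, and put

$$\mathcal S:=\{Z:F(Z)\le F_{\rm MF}+n\}.$$

The *size* of an instance is $M:=\max\{n,p,q,\|X\|,\|X_{\rm aux}\|,\xi^{\pm1},\lambda_1^{\pm1},\dots,\lambda_4^{\pm1}\}$.

## 3. Methods

### 3.1. Sketch of idea

This subsection is informal. Consider SMF-H with $\xi=1/2$ and $\lambda_1=\lambda_2$. Start at the unsupervised solution with $\beta=0$, where the residual vector $g=(\partial_t\ell(y_i,a_i))_i$ has norm $\sqrt n/2$. Tilt the weakest row of $H$ by an amount $\gamma$ toward a discarded singular vector, and give this row the coefficient $\beta_r$. If the labels align with that vector, the objective changes by

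$$\frac{\sigma_r^2-\sigma_{r+1}^2}{2\sigma_r}\gamma^2+\frac{\lambda_3}2\beta_r^2-\frac{\sqrt n}2\gamma\beta_r,$$

plus a term from the curvature of $\ell$. This quadratic form is positive definite exactly when $\lambda_3>\lambda^\star$.

The same constant governs the global problem because of the inequality

$$\|g\|^2+\tfrac{\lambda_3}2\|\beta\|^2\le\tfrac n4,\tag{3}$$

which holds at every stationary point. A classifier large enough to distort the factorization therefore has a smaller residual. We show that the gain from the smaller residual pays for the distortion. Every stationary point near the principal subspace is then a nondegenerate minimum, and a continuation argument shows that there is only one.

Below $\lambda^\star$, the tilt can be profitable, which forces $\|\beta\|$ to be large. Choosing the direction of $\beta$ then amounts to minimizing a nearly piecewise linear function on a sphere. A vanishing fraction of the samples can make this a Max-Cut problem.

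### 3.2. BCD algorithm for SMF

We use the algorithm of Lee et al. (2024), with the penalties included and with a spectral initialization.

**Algorithm 1.** Let $X=\sum_j\sigma_ju_jv_j^T$ be an SVD, and put $m_j=\sigma_j-\sqrt{\lambda_1\lambda_2}/(2\xi)$.

1. Set $W=(\lambda_2/\lambda_1)^{1/4}[\sqrt{m_j}\,u_j]_{j\le r}$, $\;H^T=(\lambda_1/\lambda_2)^{1/4}[\sqrt{m_j}\,v_j]_{j\le r}$, $\;\beta=0$, and $\Gamma=0$.
2. In each iteration, update $W,H,\beta,\Gamma$ in turn by a gradient step on $F$. The step size for block $i$ is $1/(L_i+\lambda_i)$, with $L_i$ evaluated at the current point:

| | $L_1$ | $L_2$ | $L_3$ | $L_4$ |
|---|---|---|---|---|
| SMF-W | $2\xi\Vert H\Vert^2+\frac14\Vert\beta\Vert^2\Vert X\Vert^2$ | $2\xi\Vert W\Vert^2$ | $\frac14\Vert W\Vert^2\Vert X\Vert^2$ | $\frac14\Vert X_{\rm aux}\Vert^2$ |
| SMF-H | $2\xi\Vert H\Vert^2$ | $2\xi\Vert W\Vert^2+\frac14\Vert\beta\Vert^2$ | $\frac14\Vert H\Vert^2$ | $\frac14\Vert X_{\rm aux}\Vert^2$ |

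Frobenius norms may replace the operator norms. The initial point has value $F_{\rm MF}+n\log2$, so it lies in the interior of $\mathcal S$.

## 4. Statement of results

### 4.1. Assumptions

Throughout, $C_0$ is a sufficiently large absolute constant.

**Assumption 4.1** (Spectral gap and moderate shrinkage).

$$\xi(\sigma_r^2-\sigma_{r+1}^2)\ge C_0n\qquad\text{and}\qquad\frac{C_0n}{\sigma_r}\le\sqrt{\lambda_1\lambda_2}\le\frac{\xi\sigma_r}2.$$

Any $X$ with $\sigma_r>\sigma_{r+1}$ satisfies this for large $\xi$ and a nonempty range of $\lambda_1\lambda_2$. The assumption does not restrict the labels, the auxiliary covariates, the activations, or the ratio $\sigma_1/\sigma_r$.

### 4.2. When is the landscape benign?

For SMF-W, define a second level

$$\lambda^\dagger:=\frac n{16\xi}\sqrt{\frac{\lambda_2}{\lambda_1}}\,\frac{\sigma_r^3}{\sigma_r^2-\sigma_{r+1}^2}.$$

**Theorem 4.2** (Global landscape). *Suppose Assumption 4.1 holds and $\lambda_3>\lambda^\star$.*

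**(i)** *In both models, the global minimizers of $F$ form one orbit. The kernel of the Hessian at a global minimizer is exactly the tangent space of this orbit.*

**(ii)** *In both models, $F$ has no other stationary point in $\mathcal S$.*

**(iii)** *For SMF-H, every other stationary point is a strict saddle. The same holds for SMF-W if also $\lambda_3\ge\lambda^\dagger$, which is automatic when $\sigma_r^2\le2\sigma_{r+1}^2$.*

Part (i) gives as much local strong convexity as the rotation symmetry allows. For SMF-W, no fixed multiple of $\lambda^\star$ can replace $\lambda^\dagger$ in part (iii).

**Proposition 4.3.** *For every $\vartheta>1$, there is an instance of SMF-W that satisfies Assumption 4.1, has $\lambda_3=\vartheta\lambda^\star$, and has a spurious local minimizer.*

By part (ii), such minimizers lie outside $\mathcal S$, so Algorithm 1 never meets them.

**Theorem 4.4** (Global optimality of BCD). *Suppose Assumption 4.1 holds and $\varepsilon:=1-\lambda^\star/\lambda_3>0$. In both models, the iterates $Z_k$ of Algorithm 1 converge to a global minimizer, and for an absolute constant $C$,*

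$$F(Z_k)-\min F\le n\big(1-(\varepsilon/M)^C\big)^k.$$

*The same holds from any initial point in $\mathcal S$.*

### 4.3. Can any algorithm use less regularization?

**Theorem 4.5** (Hardness below the threshold). *Fix either model, a rational $\vartheta\in(0,1)$, and any value of $C_0$. Given a graph on $N\ge4$ vertices, with $N$ a perfect square, one can construct in polynomial time a rational SMF instance that satisfies Assumption 4.1 and*

$$\lambda_3=\vartheta\lambda^\star,\qquad r=N+1,\qquad q=0,\qquad\sigma_r^2\le2\sigma_{r+1}^2,\qquad M\le N^{O(1)},$$

*and has the following properties.*

**(i)** *Any $Z$ with $F(Z)\le\min F+\sqrt n$ yields a maximum cut of the graph in polynomial time. Hence finding such a $Z$ is NP-hard.*

**(ii)** *If the graph is a path, then $\mathcal S$ contains at least $2^{r-1}-2$ orbits of local minimizers with values above $\min F+\sqrt n$.*

Now fix a rational $\vartheta>0$, and consider the instances of polynomial size that satisfy Assumption 4.1 with $\lambda_3=\vartheta\lambda^\star$. By Theorems 4.4 and 4.5, **approximate minimization takes polynomial time if $\vartheta>1$ and is NP-hard if $\vartheta<1$.** For SMF-H, spurious local minima become possible at the same point.

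Theorem 4.2 and Proposition 4.3 are proved in Appendix B, Theorem 4.4 in Appendix C, and Theorem 4.5 in Appendix D.

## 5. Application to noisy low-rank data

**Corollary 5.1.** *Let $X$ be a rank-$r$ matrix whose $r$th singular value is at least $c\sqrt{np}$, plus independent standard Gaussian entries. Take $\xi=1/2$ and $\lambda_1=\lambda_2=\sqrt n+\sqrt p$. Suppose $\min(n,p)$ exceeds a constant depending on $c$. Then with probability at least $1-e^{-(n+p)/2}$, Assumption 4.1 holds and*

$$\lambda^\star\le c^{-1}\sqrt{n/p}\quad\text{for SMF-H},\qquad\lambda^\star\le8c^{-1}(n+p)\sqrt{n/p}\quad\text{for SMF-W}.$$

*Proof.* With this probability, the noise has norm at most $2(\sqrt n+\sqrt p)$ (Davidson & Szarek, 2001). Weyl's inequality gives $\sigma_r\ge c\sqrt{np}/2$ and $\sigma_{r+1}\le2(\sqrt n+\sqrt p)\le\sigma_r/2$. Substitute these into Assumption 4.1 and (1). ∎

For SMF-H, one common penalty at the noise level therefore removes all spurious local minima, for all labelings at once. For SMF-W, the logistic loss at the initial point has curvature at least $3\sigma_r^3/16=\Omega((np)^{3/2})$ in $\beta$. The required penalty is a vanishing fraction of this.

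## 6. Conclusion and Limitations

Under Assumption 4.1, formula (1) is the critical classifier penalty for efficient global optimization of SMF, unless P = NP. BCD succeeds at every larger penalty.

The threshold is a worst-case statement, and particular data sets may be easy below it. The reduction lets the rank grow. We treat binary labels without factor constraints, so multi-class and nonnegative SMF are not covered. We have not optimized $C_0$, and we make no claim at $\lambda_3=\lambda^\star$ or outside Assumption 4.1.

---

# Supplementary Material

## A. Preliminaries

Assumption 4.1 is in force. In Appendices A–C, the constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We take $C_0$ large relative to them.

### A.1. Reduction to one factor

Put $\tau=\sqrt{\lambda_1\lambda_2/(2\xi)}$ and rescale as follows.

| | $Y$ | $U$ | $V$ | $B$ |
|---|---|---|---|---|
| SMF-W | $\sqrt{2\xi}\,X$ | $\sqrt{\lambda_1/\tau}\,W$ | $\sqrt{\lambda_2/\tau}\,H^T$ | $\sqrt{\tau/\lambda_1}\,X$ |
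| SMF-H | $\sqrt{2\xi}\,X^T$ | $\sqrt{\lambda_2/\tau}\,H^T$ | $\sqrt{\lambda_1/\tau}\,W$ | $\sqrt{\tau/\lambda_2}\,I_n$ |

In both models, $a=B^TU\beta+X_{\rm aux}^T\Gamma$, and the unsupervised part of $F$ equals $\frac12\|Y-UV^T\|_F^2+\frac\tau2(\|U\|_F^2+\|V\|_F^2)$.

Let $S=YY^T$. Denote its $r$th and $(r+1)$th largest eigenvalues by $\sigma^2$ and $\sigma^2-\Delta$, and the projector onto its top $r$ eigenvectors by $P_0$. With $\kappa=\|P_0^\perp B\|^2$, Assumption 4.1 and (1) give

$$\tau\le\sigma/4,\qquad\min(\tau\sigma,\Delta)\ge C_0n,\qquad\lambda^\star=\frac{n\kappa\sigma}{4\Delta}.\tag{4}$$

For fixed $U$, the objective is strongly convex in $\Theta=(V,\beta,\Gamma)$, so its minimizer $\Theta(U)$ is smooth. Writing $\bar D=UU^T+\tau I$, the minimum value is $\Phi(U)=\phi(U)+\psi(U)$, where

$$\phi(U)=\tfrac\tau2\operatorname{tr}(S\bar D^{-1})+\tfrac\tau2\|U\|_F^2,\qquad\psi(U)=\min_{\beta,\Gamma}\Big\{\sum_i\ell(y_i,a_i)+\tfrac{\lambda_3}2\|\beta\|^2+\tfrac{\lambda_4}2\|\Gamma\|^2\Big\}.$$

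Here $\min\phi=F_{\rm MF}$ and $0\le\psi\le n\log2$. The stationary points of $F$ are the pairs $(U,\Theta(U))$ with $\nabla\Phi(U)=0$. At such a point, $\nabla^2\Phi$ is the Schur complement of a positive definite block of $\nabla^2F$. The two Hessians therefore have equally many negative eigenvalues and equally many zero eigenvalues.

### A.2. The logistic loss

**Lemma A.1.** *Fix $U$, and let $(\beta,\Gamma)$ attain $\psi(U)$. Put $g_i=\partial_t\ell(y_i,a_i)$, $v=Bg/\sqrt{\lambda_3}$, and $T=\|U^Tv\|^2$.*

**(i)** *We have $\sqrt{\lambda_3}\,\beta=-U^Tv$, $\;T\le0.3n$, and $\|g\|^2\le n/4-T/2$. Consequently,*

$$\|P_0^\perp v\|^2\le\frac{\lambda^\star}{\lambda_3}\cdot\frac\Delta\sigma\Big(1-\frac{2T}n\Big).\tag{5}$$

**(ii)** *The function $U'\mapsto\psi(U')+\frac12\|U'^Tv\|^2$ is minimized at $U'=U$.*

*Proof.* Let $\pi(t)=1/(1+e^t)$. We claim that for all real $t$,

$$\pi(t)^2+\tfrac12t\pi(t)\le\tfrac14,\qquad t\pi(t)\le0.3.\tag{6}$$

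The first inequality says that $f(t)=1+e^t-4/(1+e^t)-2t$ is nonnegative. We have $f(0)=0$ and $f'(t)=e^t+4e^t/(1+e^t)^2-2$. For $t<0$, the first two terms are below 1, so $f'<0$. For $t>0$, the second term is at least $e^{-t}$, so $f'>0$. The second inequality follows from the tangent bound $e^t\ge\frac{10}3(t+1-\log\frac{10}3)\ge\frac{10}3t-1$.

Optimality gives $\lambda_3\beta=-U^TBg$ and $\lambda_4\Gamma=-X_{\rm aux}g$. For the margins $t_i=(2y_i-1)a_i$, we have $|g_i|=\pi(t_i)$ and

$$\sum_it_i\pi(t_i)=-g^Ta=\lambda_3\|\beta\|^2+\lambda_4\|\Gamma\|^2\ge T.$$

Summing (6) gives the bounds on $T$ and $\|g\|$. Then (5) follows from $\|P_0^\perp v\|^2\le\kappa\|g\|^2/\lambda_3$ and (4).

For (ii), bound each $\ell(y_i,\cdot)$ below by its tangent at $a_i$, and minimize over the classifier. This gives $\psi(U')\ge\text{const}-\frac12\|U'^Tv\|^2$. At $U'=U$, the linearized problem is again minimized by $(\beta,\Gamma)$, so equality holds there. ∎

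### A.3. The unsupervised part

Let $k_1\ge\dots\ge k_r$ be the eigenvalues of $U^TU$. Put $d_j=k_j+\tau$, $K=\operatorname{diag}(k_j)$, and $D=\operatorname{diag}(d_j)$.

When $U$ has rank $r$, let $P$ be the projector onto its range, and choose orthonormal bases in which $U=\binom{K^{1/2}}0$. Subscripts 1 and 2 refer to this block decomposition. Define

$$s^2=\lambda_{\min}(S_{11}),\qquad b=\lambda_{\max}(S_{22}),\qquad\chi=\|P-P_0\|,\qquad\mathcal E=\operatorname{tr}S(P_0-P).$$

Lemmas A.2 and A.4 hold for any symmetric $S$.

**Lemma A.2.** *We have $\Delta\chi^2\le\mathcal E$, $\;\sigma^2-\mathcal E\le s^2\le\sigma^2$, and $b\le\sigma^2-\Delta+\mathcal E$. If $s^2>b\ge0$, then*

$$\mathcal E\le\frac{\sigma^2\zeta}{s^2-b},\qquad\text{where }\zeta:=\operatorname{tr}(S_{21}S_{11}^{-1}S_{12}).\tag{7}$$

*Proof.* Ky Fan's inequality for $S-\Delta P_0$ gives $\mathcal E\ge\Delta\operatorname{tr}(P_0P^\perp)\ge\Delta\chi^2$. By interlacing, the eigenvalues of $S_{11}$ are termwise at most the top $r$ eigenvalues of $S$, and their total deficit is $\mathcal E$. Those of $S_{22}$ are termwise at least the remaining ones, and their total excess is $\mathcal E$. This gives the bounds on $s^2$ and $b$.

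Write $P_0=\begin{pmatrix}I-\Pi_1&\Pi^T\\\Pi&\Pi_2\end{pmatrix}$. Then $\Pi_2\succeq0$, $\operatorname{tr}\Pi_1=\operatorname{tr}\Pi_2$, and $\Pi_1=\Pi_1^2+\Pi^T\Pi\succeq\Pi^T\Pi$. Hence

$$\mathcal E\le2\operatorname{tr}(S_{12}\Pi)-\operatorname{tr}\big(\Pi(S_{11}-bI)\Pi^T\big)\le\operatorname{tr}\big(S_{21}(S_{11}-bI)^{-1}S_{12}\big).$$

Finally, $(S_{11}-bI)^{-1}\preceq\frac{s^2}{s^2-b}S_{11}^{-1}$. ∎

**Lemma A.3.** *If $\phi(U)\le F_{\rm MF}+n$, then $k_r\ge\sigma/2$, $\;k_1\le2\|Y\|$, and $\mathcal E\le3n$.*

*Proof.* Let $q_j$ be orthonormal eigenvectors of $UU^T$ for the $k_j$, and let $P$ project onto their span. Then

$$2\phi(U)=\operatorname{tr}S-\sum_j\frac{k_j}{d_j}q_j^TSq_j+\tau\sum_jk_j.\tag{8}$$

Let $\bar\sigma_j$ be the singular values of $Y$. The weights $k_j/d_j$ are nonincreasing, so summation by parts and Ky Fan's inequality give

$$2\phi(U)\ge\operatorname{tr}S-\sum_{j\le r}(\bar\sigma_j-\tau)^2+\sum_{j\le r}\frac{\tau(d_j-\bar\sigma_j)^2}{d_j}+\frac{k_r}{d_r}\mathcal E.$$

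At the initial point of Algorithm 1, equality holds and the last two terms vanish. So the first two terms equal $2F_{\rm MF}$. The hypothesis now gives $(d_j-\bar\sigma_j)^2/(d_j\bar\sigma_j)\le2/C_0$, and hence $|d_j/\bar\sigma_j-1|\le1/4$. The bounds on $k_1$ and $k_r$ follow. Also $k_r/d_r\ge2/3$, so $\mathcal E\le3n$. ∎

For a fixed vector $v$, define

$$\Lambda(U)=\phi(U)-\tfrac12\|U^Tv\|^2,\qquad J=\tau\bar D^{-1}S\bar D^{-1},\qquad\Xi=\tau I-J-vv^T.$$

Then $\nabla\Lambda(U)=\Xi U$. If $v$ is the vector of Lemma A.1 at $U$, part (ii) of that lemma gives

$$\nabla\Phi(U)=\Xi U,\qquad\nabla^2\Phi(U)\succeq\nabla^2\Lambda(U).\tag{9}$$

**Lemma A.4.** *Suppose $U$ has rank $r$ and $\Xi U=0$. Put $h=\|v_1\|^2/\tau$ and $G=K^{1/2}v_1v_1^TK^{1/2}/\tau$. Then*

$$S_{11}=D(I-v_1v_1^T/\tau)D,\qquad S_{21}=-v_2v_1^TD.\tag{10}$$

*In particular, $(1-h)D^2\preceq S_{11}\preceq D^2$, and $\zeta=\|v_1\|^2\|v_2\|^2/(1-h)$ if $h<1$.*

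*For a direction $\dot U=\binom{\dot U_1}{\dot U_2}$, let $c_j$ be the columns of $\dot U_2$, and let $A_j$ be the columns of $A=K^{1/2}\dot U_1^T+\dot U_1K^{1/2}$. Then*

$$
\begin{aligned}\nabla^2\Lambda[\dot U]={}&\operatorname{tr}\big(\dot U_2(D-G)\dot U_2^T\big)-\sum_j\frac{c_j^TS_{22}c_j}{d_j}-\|\dot U_2^Tv_2\|^2\\&+\sum_j\frac1{d_j}\Big[\tau\|A_j\|^2-(v_1^TA_j)^2-2\sqrt{k_j}\,(v_1^TA_j)(v_2^Tc_j)\Big].\end{aligned}\tag{11}
$$

*Proof.* The condition $\Xi U=0$ says that $J_{11}=\tau I-v_1v_1^T$ and $J_{21}=-v_2v_1^T$, which is (10). Also $J_{22}=S_{22}/\tau$. Expanding $\bar D^{-1}$ to second order gives

$$\nabla^2\Lambda[\dot U]=\operatorname{tr}(\bar D^{-1}\dot DJ\dot D)+\operatorname{tr}(\dot U^T\Xi\dot U),\qquad\dot D=\begin{pmatrix}A&K^{1/2}\dot U_2^T\\\dot U_2K^{1/2}&0\end{pmatrix}.$$

In the first trace, column $j\le r$ of $\dot D$ contributes the $j$th summand on the second line of (11), plus $k_jc_j^TS_{22}c_j/(\tau d_j)$. The other columns contribute $\operatorname{tr}(\dot U_2(K-G)\dot U_2^T)$. The second trace equals $\sum_jc_j^T(\tau I-S_{22}/\tau-v_2v_2^T)c_j$. Adding these gives (11). ∎

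## B. Global landscape analysis for SMF

Define the closed set

$$\mathcal R=\{U:k_r\ge\sigma/4,\ \mathcal E\le\Delta/4\}.$$

Call $\dot U$ *horizontal* at $U$ if $U^T\dot U$ is symmetric. The horizontal directions form the orthogonal complement of the tangent space $\{U\Omega:\Omega^T=-\Omega\}$ of the orbit.

The next lemma is the main estimate. We state it with some slack, because Appendix C applies it to a perturbation of $S$.

**Lemma B.1.** *Let $S$ be symmetric, with $\tau\le\sigma/2$ and $\min(\tau\sigma,\Delta)\ge C_0n/2$. Suppose that $U\in\mathcal R$, $\;b\ge0$, $\;\Xi U=0$, $\;T:=\|U^Tv\|^2\le0.3n$, and for some $\varepsilon\in(0,1]$,*

$$\|P_0^\perp v\|^2\le(1-\varepsilon)\frac\Delta\sigma\Big(1-\frac{2T}n\Big).\tag{12}$$

*Then $\mathcal E=O(T)$, $\;d_1^2\le2\|S\|$, and $U$ is an interior point of $\mathcal R$. For every horizontal $\dot U$,*

$$\nabla^2\Lambda[\dot U]\ge\min\Big(\frac{\tau\sigma}{4d_1},\frac{2\varepsilon\Delta}{5\sigma}\Big)\|\dot U\|_F^2.$$

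*Proof.* Put $\delta=T/\min(\tau\sigma,\Delta)\le1/C_0$.

**Location of $U$.** Since $T=v_1^TKv_1$, we have $\|v_1\|^2\le4T/\sigma\le4\delta\Delta/\sigma$ and $h\le4\delta$. Lemma A.4 then bounds $d_1$. Lemma A.2 gives $\chi\le1/2$ and $s^2-b\ge\Delta/2$. Moreover,

$$\sqrt{1-\chi^2}\,\|v_2\|\le\|P_0^\perp P^\perp v\|\le\|P_0^\perp v\|+\chi\|v_1\|.\tag{13}$$

Thus $\|v_2\|^2=O(\Delta/\sigma)$ and $\zeta=O(T\Delta/\sigma^2)$. By (7), $\mathcal E=O(T)$. Applying Lemma A.2 again gives

$$\chi^2=O(\delta),\qquad s^2-b\ge(1-O(\delta))\Delta,\qquad d_r\ge s\ge(1-O(\delta))\sigma.$$

In particular, both inequalities defining $\mathcal R$ are strict. Now $\chi\|v_1\|=O(\delta)\sqrt{\Delta/\sigma}$, so (13) improves to

$$\|v_2\|^2\le\|P_0^\perp v\|^2+O(\delta)\Delta/\sigma.\tag{14}$$

**Curvature from the spectral gap.** We have $G\preceq(T/\tau)I$. Also, $S_{11}\succeq s^2I$ and (10) give $v_1v_1^T/\tau\preceq I-s^2D^{-2}$, and hence

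$$G\preceq K(I-s^2D^{-2})\preceq D-s^2D^{-1}.$$

Average these two bounds on $G$ with weights $\theta=(s^2-b)/(2s^2)\in(0,\frac12]$ and $1-\theta$. This yields

$$D-bD^{-1}-G\succeq\theta\Big(D+s^2D^{-1}-\frac T\tau I\Big)\succeq\frac{s^2-b}s\Big(1-\frac T{2\tau s}\Big)I\succeq(1-O(\delta))\frac\Delta\sigma I.\tag{15}$$

**Conclusion.** By the AM–GM inequality,

$$2\sqrt{k_j}\,|v_1^TA_j|\,|v_2^Tc_j|\le\tfrac\tau4\|A_j\|^2+4hk_j\|v_2\|^2\|c_j\|^2.$$

Since $h\le1/4$, the second line of (11) is at least $\frac\tau{2d_1}\|A\|_F^2-4h\|v_2\|^2\|\dot U_2\|_F^2$. Combining this with (12), (14) and (15), we obtain for an absolute constant $C_1$

$$\nabla^2\Lambda[\dot U]\ge\frac\tau{2d_1}\|A\|_F^2+\frac\Delta\sigma\Big[1-C_1\delta-(1-\varepsilon)\Big(1-\frac{2T}n\Big)\Big]\|\dot U_2\|_F^2.$$

If $C_0\ge C_1$, then $C_1\delta\le2T/n$. The bracket is therefore at least $\varepsilon(1-2T/n)\ge2\varepsilon/5$. This is where (3) absorbs all the error terms, with no loss in the threshold.

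Finally, for horizontal $\dot U$ the matrix $K^{1/2}\dot U_1$ is symmetric, so

$$\|A\|_F^2=2\|\dot U_1K^{1/2}\|_F^2+2\operatorname{tr}\big((K^{1/2}\dot U_1)^2\big)\ge\tfrac\sigma2\|\dot U_1\|_F^2.\qquad∎$$

***Proof of Theorem 4.2 (i) and (ii).*** Let $\Phi_t=\phi+t\psi$ for $t\in[0,1]$. By Lemma A.1, (9) holds for $\Phi_t$ with $\sqrt t\,v$ in place of $v$. By (5), this vector satisfies (12) with $\varepsilon=1-\lambda^\star/\lambda_3$ and with $tT$ in place of $T$. So Lemma B.1 applies to every stationary point of $\Phi_t$ in $\mathcal R$.

Regard $\Phi_t$ as a smooth function on the manifold of rank-$r$ matrices $U$ modulo orthogonal transformations on the right. By Lemma B.1, the pairs $(t,U)$ with $U\in\mathcal R$ and $\nabla\Phi_t(U)=0$ form a compact set. Each such $U$ lies in the interior of $\mathcal R$ and is a nondegenerate stationary point on the quotient. By the implicit function theorem and compactness, the number of stationary orbits in $\mathcal R$ is finite and locally constant in $t$.

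At $t=0$, we have $\mathcal E=0$ and $D^2=S_{11}$. This forces $UU^T=(S^{1/2}-\tau I)P_0$, which defines one stationary orbit in $\mathcal R$. Hence $\Phi=\Phi_1$ also has exactly one.

By Lemma A.3, every point of $\mathcal S$ has $U\in\mathcal R$. Since $F$ is coercive, it has a global minimizer, and all global minimizers lie in $\mathcal S$. This proves uniqueness and part (ii). The statement on the Hessian follows from (9) and Lemma B.1. ∎

***Proof of Theorem 4.2 (iii).*** Suppose $\nabla\Phi(U)=0$ and $\nabla^2\Phi(U)\succeq0$. It suffices to show that $U\in\mathcal R$. We use $v$ and $T$ from Lemma A.1, define $\delta$ as above, and note that $\Delta\le\sigma^2$.

**Step 1: $U$ has rank $r$.** Otherwise there are unit vectors $w$ and $u$ with $Uw=0$, $U^Tu=0$ and $P_0u=u$. Since $\beta$ lies in the range of $U^T$, we have $w^T\beta=0$, and so $\psi(U+tuw^T)\le\psi(U)$. By (8), $\nabla^2\phi[uw^T]=\tau-u^TSu/\tau<0$. This is a contradiction.

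**Step 2: a second-order condition.** Put $\varrho=\max(1/2,\,b/\sigma^2)$. We have $BB^T=\frac{4\lambda^\star\Delta}{n\sigma}I$ for SMF-H and $BB^T=\frac{8\lambda^\dagger\Delta}{n\sigma^3}S$ for SMF-W. In both cases, $\|P^\perp B\|^2\le8\varrho\lambda_3\Delta/(n\sigma)$. Lemma A.1 then gives

$$\|v_2\|^2\le2\varrho\Delta/\sigma,\qquad\tfrac14\|P^\perp B\|^2\|\beta\|^2\le0.6\varrho\Delta/\sigma.$$

Freezing $(\beta,\Gamma)$ gives an upper bound on $\Phi$ that is exact at $U$. Therefore

$$0\le\nabla^2\Phi[\dot U]\le\nabla^2\Lambda[\dot U]+\|\dot U^Tv\|^2+\tfrac14\|B^T\dot U\beta\|^2.$$

Take $\dot U_1=0$ and $\dot U_2=uw^T$, where $u$ is a top unit eigenvector of $S_{22}$ and $w$ is arbitrary. By (11),

$$D-bD^{-1}-G+0.6\varrho(\Delta/\sigma)I\succeq0.\tag{16}$$

**Step 3: $\varrho\le4$ and $k_r\ge\sigma/4$.** If $d_r\ge\sigma$, then $h=O(\delta)$ and $(1-h)d_r^2\le s^2\le\sigma^2$. So $d_r\le1.1\sigma$ in every case. The last diagonal entry of (16) gives $b\le d_r^2+0.6\varrho\sigma d_r$, and hence $\varrho\le4$.

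Suppose $d_r<\sigma/2$. The same inequality then forces $\varrho=1/2$ and $b\le0.4\sigma^2$. Thus $\tau\|v_2\|^2\le\sigma^2/4$. By (10),

$$S\preceq S+\bar Dvv^T\bar D/\tau=\operatorname{diag}\big(D^2,\ S_{22}+\tau v_2v_2^T\big).$$

The right side has at most $r-1$ eigenvalues above $0.65\sigma^2$, which is impossible. So $d_r\ge\sigma/2$ and $k_r\ge\sigma/4$. It follows that $\|v_1\|^2\le4T/\sigma$, $\;h\le4\delta$, and $\zeta=O(T\Delta/\sigma^2)$.

**Step 4: a dichotomy.** Put $\theta=\Delta/(20\sigma^2)$. For all $x_1,x_2$, we have $2|x_2^TS_{21}x_1|\le\theta x_1^TS_{11}x_1+(\zeta/\theta)\|x_2\|^2$. Hence

$$\operatorname{diag}\big((1-\theta)S_{11},\,S_{22}-\tfrac\zeta\theta I\big)\preceq S\preceq\operatorname{diag}\big((1+\theta)S_{11},\,S_{22}+\tfrac\zeta\theta I\big).$$

Both $\theta s^2$ and $\zeta/\theta=O(T)$ are at most $\Delta/20$. Comparing $r$th eigenvalues on the right and $(r+1)$th eigenvalues on the left gives

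$$\max(s^2,b)\ge\sigma^2-0.05\Delta,\qquad\min(s^2,b)\le\sigma^2-0.95\Delta.$$

So either $s^2-b\ge0.9\Delta$, or

$$b-s^2\ge0.9\Delta+(b-\sigma^2)_+\ge0.9\varrho\Delta.\tag{17}$$

**Step 5: excluding (17).** Let $x$ be a unit vector with $x^TS_{11}x=s^2$. By (10), $\|Dx\|^2=s^2+(v_1^TDx)^2/\tau$. Thus $x^TDx\le\|Dx\|\le1.1\sigma$. Testing (16) on $D^{1/2}x$ gives

$$b-s^2\le\frac{(v_1^TDx)^2-(v_1^T(KD)^{1/2}x)^2}\tau+0.66\varrho\Delta.$$

Since $0\preceq D-(KD)^{1/2}\preceq\tau I$, the fraction is at most $2\|v_1\|^2\|Dx\|\le9\delta\Delta$. For large $C_0$, this contradicts (17).

Hence $s^2-b\ge0.9\Delta$. By (7), $\mathcal E=O(T)\le\Delta/4$, so $U\in\mathcal R$. ∎

***Proof of Proposition 4.3.*** Take $p=2$, $n=3$, $r=1$, $q=0$, $\xi=1/2$, and $\lambda_1=\lambda_2=\tau=\sigma/(4\vartheta)$. Use the sample $(\sigma/\sqrt2,0)$ once with each label, and the sample $(0,\varsigma)$ with label 1. Fix $\sigma$ so large that Assumption 4.1 holds for all $\varsigma\in(0,1]$. Set $\lambda_3=\vartheta\lambda^\star$ and $\mu=\lambda_3/\varsigma^2$. Then $\tau\mu\to3/16$ as $\varsigma\to0$.

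Minimize out $H$, and write $W=(w_1,w_2)^T$ and $\beta'=\varsigma\beta$. On the plane $w_1=0$, the objective is, up to an additive constant,

$$\log(1+e^{-w_2\beta'})+\tfrac\tau2w_2^2+\tfrac\mu2\beta'^2+\frac{\tau\varsigma^2}{2(w_2^2+\tau)}.$$

Since $\sqrt{3/16}<1/2$, its minimum stays a positive distance below $\log2$ as $\varsigma\to0$. At a minimizer, $w_2\beta'$ is therefore bounded away from zero. So $w_2\beta>2$ for small $\varsigma$.

The objective is even in $w_1$. By (8), its second derivative in $w_1$ at this minimizer is at least $\sigma^2(\beta^2/4-1/w_2^2)>0$. The point is therefore a local minimizer of the full objective. It has $\mathcal E=\Delta>3n$, so it is not global, by Lemma A.3. ∎

## C. Proof of Theorem 4.4: Global optimality of BCD

We write $\mathrm{poly}$ for positive quantities bounded by an absolute power of $M/\varepsilon$. The penalties give $\|Z\|\le\mathrm{poly}$ on $\mathcal S$, and $\|\Theta(U)\|\le\mathrm{poly}$ for all $U$. On balls of radius $\mathrm{poly}$, the first three derivatives of $F$ are at most $\mathrm{poly}$. The modulus of strong convexity in $\Theta$ is at least $1/\mathrm{poly}$, so implicit differentiation gives the same bounds for $\Phi$.

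**Lemma C.1.** *On $\mathcal S$, we have $F-\min F\le\mathrm{poly}\cdot\|\nabla F\|^2$.*

*Proof.* We first prove this for $\Phi$. Suppose $\Phi(U)\le F_{\rm MF}+n$, and put $\gamma=\|\nabla\Phi(U)\|_F=\|\Xi U\|_F$. Since $\Phi(U)-\min\Phi\le n$, we may assume that $\gamma$ is smaller than any prescribed $1/\mathrm{poly}$.

We make $U$ exactly stationary by perturbing the data. Set

$$S'=S+\tau^{-1}\bar D\,(\Xi-P^\perp\Xi P^\perp)\,\bar D,$$

and use primes for quantities built from $S'$ with the same $U$ and $v$. Then $\Xi'=P^\perp\Xi P^\perp$, so $\Xi'U=0$. Also $S'_{22}=S_{22}\succeq0$ and $\|S'-S\|\le\mathrm{poly}\cdot\gamma$. By Weyl's inequality and the $\sin\theta$ theorem (Davis & Kahan, 1970), the quantities $\sigma,\Delta,P_0,\mathcal E$ change by at most $\mathrm{poly}\cdot\gamma$.

By (4), (5) and Lemma A.3, the matrix $S'$ therefore satisfies the hypotheses of Lemma B.1 with $\varepsilon/2$ in place of $\varepsilon$. The Hessians of $\Lambda$ and $\Lambda'$ at $U$ differ by at most $\mathrm{poly}\cdot\gamma$. By (9), $\nabla^2\Phi(U)$ is at least $m=1/\mathrm{poly}$ on horizontal directions.

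It follows that $\Phi$ is $(m/2)$-strongly convex on the ball of points $U+\dot U$ with $\dot U$ horizontal and $\|\dot U\|_F\le\rho$, for some $\rho=1/\mathrm{poly}$. We also take $\rho\le k_r/(2\|U\|)$. If $\gamma<m\rho/4$, the minimizer $\hat U$ on this ball is an interior point, and $\Phi(U)-\Phi(\hat U)\le\gamma^2/m$.

The gradient at $\hat U$ is orthogonal to the directions that are horizontal at $U$. So it equals $U\Omega$ for a skew-symmetric $\Omega$. Rotation invariance gives

$$0=\langle\nabla\Phi(\hat U),\hat U\Omega\rangle=\operatorname{tr}(\Omega^TU^T\hat U\Omega).$$

Since $U^T\hat U\succ0$, we get $\Omega=0$. Thus $\hat U$ is stationary, and it is a global minimizer by Theorem 4.2 (ii). This proves the inequality for $\Phi$.

Now let $(U,\Theta)\in\mathcal S$. Strong convexity gives $F-\Phi(U)\le\mathrm{poly}\cdot\|\nabla_\Theta F\|^2$ and $\|\Theta-\Theta(U)\|\le\mathrm{poly}\cdot\|\nabla_\Theta F\|$. The second bound implies $\|\nabla\Phi(U)\|_F\le\mathrm{poly}\cdot\|\nabla F\|$, and the lemma follows. ∎

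***Proof of Theorem 4.4.*** The number $L_i+\lambda_i$ bounds the Hessian of $F$ in block $i$. Each block update therefore lowers $F$ by at least $\lambda_i/2$ times the squared length of the step. So all intermediate points stay in $\mathcal S$, and

$$F(Z_k)-F(Z_{k+1})\ge\|Z_{k+1}-Z_k\|^2/\mathrm{poly}.$$

Each partial gradient used in iteration $k$ has norm at most $\mathrm{poly}\cdot\|Z_{k+1}-Z_k\|$. It is evaluated within distance $\|Z_{k+1}-Z_k\|$ of $Z_k$. Hence $\|\nabla F(Z_k)\|\le\mathrm{poly}\cdot\|Z_{k+1}-Z_k\|$. By Lemma C.1,

$$F(Z_{k+1})-\min F\le(1-1/\mathrm{poly})\big(F(Z_k)-\min F\big).$$

The initial gap is at most $n$. The step lengths decay geometrically, so the iterates converge. ∎

This contraction holds at every point of $\mathcal S$. Thus an approximate SVD suffices, and the iterates may be rounded to polynomially many bits.

## D. Proof of Theorem 4.5: Hardness below the threshold

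Unweighted Max-Cut is NP-hard (Garey et al., 1976), and adding isolated vertices makes $N$ a perfect square. In this appendix, constants may depend on $\vartheta$ and $C_0$. We may assume that $C_0$ is large.

### D.1. A piecewise linear function on the sphere

Index the coordinates of $\mathbb R^r$ by $0,1,\dots,N$. Let $\rho$ range over the vectors $\pm e_i\pm e_j$ with $i<j$, so that $\sum_\rho\rho\rho^T=4NI$. Define

$$
w_\rho=\begin{cases}3N^2&\rho=e_0\pm e_i,\\8N^3&\rho=-e_0\pm e_i,\\2&\rho=\pm(e_i+e_j)\text{ with }ij\text{ an edge},\\1&\text{otherwise},\end{cases}\qquad\mathcal N(\alpha)=\sum_\rho w_\rho(\rho^T\alpha)_+.
$$

Call $x\in\{1\}\times\{\pm1\}^N$ a *cut*, and put $\bar\omega=6N^3+2N^2$. For a cut $x$,

$$\mathcal N(x)=6N^3+N(N-1)+2\,\#\{\text{edges }ij:x_i=x_j\}\le\bar\omega-2.\tag{18}$$

Let $\omega(\alpha)=\mathcal N(\operatorname{sign}\alpha)$ if $\operatorname{sign}\alpha$ is a cut, and $\omega(\alpha)=\bar\omega$ otherwise.

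**Lemma D.1.** *We have $\mathcal N(\alpha)\ge\omega(\alpha)\|\alpha\|/\sqrt r$, with equality if $\alpha$ is a positive multiple of a cut.*

*Proof.* The equality is clear. Let $x\in\{0,\pm1\}^r$ be neither zero nor a cut. If $x_0=1$, then $\|x\|^2\le N$, so

$$\sqrt r\,\mathcal N(x)/\|x\|\ge6N^3\sqrt{1+1/N}\ge\bar\omega.$$

If $x_0\le0$, then $\rho^Tx\ge1$ for some $\rho=-e_0\pm e_i$, so $\mathcal N(x)\ge8N^3\ge\bar\omega$. The lemma thus holds on $\{0,\pm1\}^r$.

For general $\alpha$, put $x^t_i=\operatorname{sign}(\alpha_i)\mathbf 1\{|\alpha_i|>t\}$, so that $\alpha=\int_0^\infty x^t\,dt$. Thresholding is odd and nondecreasing, so $\rho^Tx^t$ does not change sign as $t$ varies. Hence $\mathcal N(\alpha)=\int_0^\infty\mathcal N(x^t)\,dt$. The only $x^t$ that can be a cut is $\operatorname{sign}\alpha$, so $\omega(x^t)\ge\omega(\alpha)$. Now use $\int_0^\infty\|x^t\|\,dt\ge\|\alpha\|$. ∎

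### D.2. The instance

Let $R=C_2N^5$ for a sufficiently large integer constant $C_2$. The constants in $O(\cdot)$ below do not depend on $C_2$. Put $\sigma=R^3$ and $p=r+1$. There are two kinds of samples.

- *Graph samples:* for each $\rho$, take $w_\rho^2$ copies of $\big(\frac\sigma{2\sqrt Nw_\rho}\rho,\ 0\big)$ with label 0. Their total number is $m=O(N^7)$.
- *Bulk samples:* take $R^4$ copies of $(0,\dots,0,\frac45R)$ with label 1.

Then $n=R^4+m$ and $XX^T=\sigma^2\operatorname{diag}(I_r,\frac{16}{25})$. Set $\xi=1/2$, $\lambda_1=\lambda_2=\sigma/4$, $\lambda_3=\vartheta\lambda^\star$, and $\lambda_4=1$. Since $\sigma^2/n\ge R^2/2$, Assumption 4.1 holds, as do the other listed conditions.

In the notation of Appendix A, $\tau=\sigma/4$ and $\Delta=\frac9{25}\sigma^2$. The pair $(B,\kappa)$ is $(X,\frac{16}{25}\sigma^2)$ for SMF-W and $(I,1)$ for SMF-H.

Write the first $r$ rows of $X$ as $\sigma E^T$. The matrix $E$ has orthonormal columns and vanishes on the bulk samples. For a parameter $Z$ with activations $a$, define

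$$\alpha=E^Ta,\qquad a^\perp=a-E\alpha,\qquad\nu=\frac{\|\alpha\|}{2\sqrt{Nr}},\qquad F_0=F-F_{\rm MF}-\sum_{i\text{ graph}}\ell(0,a_i).$$

The set $\mathcal K=\{F_0\le n\}$ is compact and contains $\mathcal S$.

**Lemma D.2.** *There is a constant $c>0$ such that the following hold in both models.*

**(i)** *For each orthogonal $Q\in\mathbb R^{r\times r}$, there is a map of the parameters that preserves $F_0$ and sends $\alpha$ to $Q\alpha$.*

**(ii)** *On $\mathcal K$, we have $\|\alpha\|=O(R^3)$ and $\|a^\perp\|=O(\|\alpha\|/R)$. Moreover, for some $\eta=O(N^{7/2}R^2)$,*

$$\Big|F-F_{\rm MF}-F_0-\frac{\mathcal N(\alpha)}{2\sqrt N}\Big|\le\eta\quad\text{on }\mathcal K.$$

**(iii)** *$\min F_0\le R^4(\log2-2c)$.*

*Proof.* (i) Put $Q_p=\operatorname{diag}(Q,1)$ and $Q_n=I+E(Q-I)E^T$. Both are orthogonal, and $Q_pXQ_n^T=X$. The map $(W,H,\beta)\mapsto(Q_pW,HQ_n^T,\beta)$ preserves the unsupervised part and sends $a$ to $Q_na$. It leaves the bulk activations unchanged.

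(ii) On $\mathcal K$, Lemmas A.2 and A.3 give $\|U\|^2\le2\sigma$ and $\chi^2\le3n/\Delta=O(R^{-2})$. Also $\|\beta\|^2\le2n/\lambda_3=O(\sigma/\kappa)$. Hence $\sqrt\kappa\,\|U\beta\|=O(\sigma)$. Next,

$$\|a^\perp\|=\sqrt\kappa\,\|P_0^\perp U\beta\|\le\chi\sqrt\kappa\,\|U\beta\|,$$

while $\|\alpha\|$ equals $\sqrt\kappa\,\|P_0U\beta\|$ for SMF-H and $\frac54$ times this for SMF-W. The two norm bounds follow.

Since $|\ell(0,t)-t_+|\le1$, the loss of the graph samples differs from $\sum_i((E\alpha)_i)_+=\mathcal N(\alpha)/(2\sqrt N)$ by at most $m+\sqrt m\,\|a^\perp\|$. This gives $\eta$.

(iii) This is the only place where $\vartheta<1$ is used. Put $\vartheta_1=\sqrt{\vartheta n/R^4}$, which is bounded away from 1 when $C_2$ is large, and put $t=2(1-\vartheta_1)$. Define $\gamma,\beta_1>0$ by

$$\Delta\gamma^2/\sigma=\lambda_3\beta_1^2=\tfrac12\vartheta_1R^4t.$$

Since $\lambda_3\Delta/\sigma=\vartheta n\kappa/4$, we have $\sqrt\kappa\,\gamma\beta_1=R^2t$. Also $\gamma^2=O(R)$, which is less than $k:=\sigma-\tau$.

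Let $u_1,\dots,u_{r+1}$ be left singular vectors of $Y$, with $u_{r+1}$ nonnegative. Take

$$U=\big[\sqrt{k-\gamma^2}\,u_1+\gamma u_{r+1},\ \sqrt k\,u_2,\ \dots,\ \sqrt k\,u_r\big],\qquad\beta=(\beta_1,0,\dots,0)^T,$$

and the optimal $V$. Every bulk activation equals $t$. By (8), $\phi(U)-F_{\rm MF}=\Delta\gamma^2/(2\sigma)$. Using $\log(1+e^{-t})\le\log2-t/2+t^2/8$, we get

$$F_0=R^4\big[\log(1+e^{-t})+\tfrac12\vartheta_1t\big]\le R^4\big[\log2-\tfrac12(1-\vartheta_1)^2\big].\qquad∎$$

### D.3. Completion of the proof

For $0\le\omega\le\bar\omega$, define

$$\Psi(\omega)=\min_{\mathcal K}\,(F_0+\omega\nu).$$

On $\mathcal K$, we have $\bar\omega\nu=O(N^2R^3)$. So Lemma D.2 (iii) gives $\Psi(\omega)\le R^4(\log2-c)$. In particular, $\Psi(\bar\omega)+\eta+\sqrt n\le n$.

At a point attaining $\Psi(\omega)$, the bulk loss is at most $R^4(\log2-c)$. By convexity, it is also at least $R^4\log2-\frac12R^2\|a^\perp\|$. Hence $\|a^\perp\|\ge2cR^2$ there, and Lemma D.2 (ii) gives $\nu\ge c'R^3/N$ for a constant $c'>0$. Evaluating $F_0+\omega'\nu$ at the same point shows that, for large $C_2$,

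$$\Psi(\omega)-\Psi(\omega')\ge2c'R^3/N>2\eta+\sqrt n\qquad\text{whenever }0\le\omega'\le\omega-2.\tag{19}$$

Lemmas D.1 and D.2 (ii) give the lower bound

$$F(Z)-F_{\rm MF}\ge\Psi(\omega(\alpha))-\eta\qquad\text{for all }Z\in\mathcal S.\tag{20}$$

Conversely, let $x$ be a cut. Take a point attaining $\Psi(\mathcal N(x))$, and use Lemma D.2 (i) to make its $\alpha$ a positive multiple of $x$. The resulting point $Z_x$ satisfies

$$\operatorname{sign}\alpha=x,\qquad F(Z_x)-F_{\rm MF}\le\Psi(\mathcal N(x))+\eta.\tag{21}$$

***Proof of Theorem 4.5 (i).*** Let $x$ be a maximum cut, and suppose $F(Z)\le\min F+\sqrt n$. By (21), $Z\in\mathcal S$. By (20) and (21),

$$\Psi(\omega(\alpha))\le\Psi(\mathcal N(x))+2\eta+\sqrt n.$$

Then (19) gives $\omega(\alpha)<\mathcal N(x)+2$. By (18), $\operatorname{sign}\alpha$ is a maximum cut. ∎

***Proof of Theorem 4.5 (ii).*** Let $\mathcal L=\{F-F_{\rm MF}\le\Psi(\bar\omega-2)+\eta\}$, a compact subset of $\mathcal S$. By (19) and (20), $\operatorname{sign}\alpha$ is a cut at every point of $\mathcal L$. So $\mathcal L$ is partitioned into the $2^N$ sets $\mathcal L_x=\mathcal L\cap\{\operatorname{sign}\alpha=x\}$. These sets are relatively open, hence also compact. They are nonempty by (21).

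A minimizer of $F$ over $\mathcal L_x$ is a local minimizer of $F$, because every nearby point either lies in $\mathcal L_x$ or lies outside $\mathcal L$ and has a larger value. Different cuts give different orbits, since $\alpha$ is constant on orbits. By part (i), the value exceeds $\min F+\sqrt n$ unless $x$ is a maximum cut. For a path, exactly two of the vectors $x$ are maximum cuts. This leaves $2^N-2=2^{r-1}-2$ orbits of spurious local minimizers. ∎
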